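# A Tight LP Rounding Algorithm for the Active Time Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the active time problem. Jobs with integral release times, deadlines and lengths can be preempted at integral times. A machine runs at most $g$ distinct jobs in each time slot, and the goal is to minimize the number of slots in which it is on. Chang et al., and later Călinescu and Wang, rounded the natural linear program with a loss of factor 2. For every $g\ge 3$, we give a rounding algorithm with factor $2-\frac{2}{g+1}$. This factor is best possible for each such $g$, so it is the exact integrality gap. Finally, we disprove the conjecture of Călinescu and Wang that their strengthened linear program has integrality gap $5/3$, by giving instances whose gap tends to $7/4$ as $g$ grows.

## 1 Introduction

A memory bank or a batch processor can serve several jobs at once, and its energy use depends mostly on how long it is switched on. Chang, Gabow and Khuller [3] modeled this as the *active time problem*, in which a slot costs one unit whenever it holds between 1 and $g$ jobs. They solved the case of unit jobs with one window each. For $g=2$, they also proved a tight bound of $4/3$ on the loss caused by allowing preemption only at integral times.

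For arbitrary lengths, Chang, Khuller and Mukherjee [4] gave a 2-approximation by rounding the natural linear program (LP), and Kumar and Khuller [6] reached the same ratio greedily. Călinescu and Wang [2] gave another rounding with factor 2. They also proposed a strengthened LP and conjectured that its integrality gap is $5/3$. Later, Saha and Purohit [7] proved that the problem is NP-complete, and Cao et al. [1] obtained ratio $9/5$ for nested windows by using a stronger LP.

In this paper, we improve the rounding theorem of [2, 4] to the optimal factor for every capacity $g\ge3$.

**Theorem 1.** *Let $g\ge 3$, and let $(x,y)$ be a feasible solution of the natural LP. In time polynomial in the number of jobs and slots, one can find a schedule with at most*
$$\Big\lfloor \Big(2-\frac{2}{g+1}\Big)\sum_t x_t\Big\rfloor$$
*active slots. For each $g\ge3$, the integrality gap of the natural LP is exactly $2-\frac{2}{g+1}$.*

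For example, the factor is $3/2$ for $g=3$ and $5/3$ for $g=5$. Every schedule with arbitrary preemption gives an LP solution of the same cost, so the theorem also extends the $4/3$ bound of [3] to larger capacities. Our second result refutes the conjecture of [2].

**Theorem 2.** *For every integer $k\ge4$, there is an instance with $g=k^2$ whose optimum is $7$ and whose strengthened LP has value at most $4+3/k$. The ratio exceeds $5/3$ for $k\ge16$ and tends to $7/4$.*

The factor in Theorem 1 tends to 2 as $g$ grows, as it must for the natural LP. We do not determine the gap of the strengthened LP. Its supremum over all $g$ lies between $7/4$ and $2$.

We take several ideas from [2]: placing time marks along the LP solution, distinguishing singletons from doubletons, choosing a neighbor of each doubleton by comparing the short jobs on its two sides, and splitting a job proportionally between two doubletons. The new feature is that our marks are more than $1/2$ apart. An open slot can then be responsible for more than $g$ units of fractional work, so the slot-by-slot assignment of [2] no longer applies. We instead bound the excess over an entire connected set of jobs and use the fact that this excess is an integer.

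Section 2 gives the formulation, Section 3 the rounding algorithm, and Section 4 its analysis. Section 5 treats the strengthened LP.

## 2 Formulation

The slots are $1,\dots,T$. Each job $j\in J$ has a positive integer length $p_j$ and a window $I_j=\{r_j+1,\dots,d_j\}$. A schedule assigns job $j$ to $p_j$ distinct slots of $I_j$, with at most $g$ jobs in any slot. We look for a smallest set of *open* slots that admits a schedule. For convenience, we add slots $0$ and $T+1$, which belong to no window and have $x_t=0$.

**Linear Programming Formulation.** The natural LP [4] is the following, where $y_{jt}=0$ for $t\notin I_j$.
$$
\begin{aligned}
\min \sum_t x_t\quad\text{subject to}\qquad \sum_{t\in I_j}y_{jt}&=p_j &&\forall j,\\
\sum_j y_{jt}&\le g\,x_t &&\forall t,\\
0\le y_{jt}\le x_t&\le 1 &&\forall j,t.
\end{aligned}
$$

For a set $Q$ of jobs, let $n_Q(t)$ be the number of jobs of $Q$ whose window contains $t$, and let $f_Q(t)=\min\{g,n_Q(t)\}$. For a set $X$ of slots, define the *deficiency*
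$$D_X(Q)=\sum_{j\in Q}p_j-\sum_{t\in X}f_Q(t),\qquad D(X)=\max_{Q\subseteq J}D_X(Q)\ge0 .$$

Consider the network with an arc of capacity $p_j$ from the source to each job $j$, a unit arc from $j$ to each slot of $X\cap I_j$, and an arc of capacity $g$ from each slot of $X$ to the sink. The max-flow min-cut theorem and flow integrality [5] give the following standard fact (compare [1, Lemma 5]).

**Fact 3.** *The maximum number of job units that can be scheduled in $X$ is $\sum_j p_j-D(X)$.*

**Lemma 4.** *If the LP is feasible and $D(X)>0$, then one can find a slot $t\notin X$ with $D(X\cup\{t\})\le D(X)-1$.*

*Proof.* Take an integral maximum flow for $X$. The network with all slots open has a larger flow, namely $y$, so it has an augmenting path. This path must visit a slot outside $X$. Let $t$ be the first such slot. Since $t$ carries no flow, the path can go from $t$ directly to the sink. This is an augmenting path for $X\cup\{t\}$. ∎

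## 3 LP Rounding

Fix $g\ge3$ and a feasible solution $(x,y)$ of value $M$. Set
$$\varepsilon=\frac1g,\qquad \delta=\frac{1+\varepsilon}{2},\qquad \tau=1-\delta .$$
We will use the relations
$$3\delta\le2,\qquad \varepsilon\le\tau,\qquad \delta=\tau+\varepsilon\le 2\tau,\qquad (g-1)\varepsilon=2\tau. \tag{1}$$

Lay the slots out in order on $(0,M]$, representing slot $t$ by a half-open *segment* $(\cdot,\cdot]$ of length $x_t$. Spread each $y_{jt}$ uniformly over this segment. At every point, each job then has density at most 1, and all jobs together have density at most $g$.

The *time marks* are the points $\delta,2\delta,\dots,\lfloor M/\delta\rfloor\delta$.

**Fact 5.** *An interval $(a,b]\subseteq(0,M]$ that contains exactly $K$ marks has length less than $(K+1)\delta$.*

Since $2\delta>1$, a segment contains at most two marks. A slot is a *singleton* or a *doubleton* if its segment contains one or two marks, respectively. In both cases it is *marked*. Every window has total length at least $1>\delta$, so it contains a marked slot.

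For a doubleton $t$, let $\beta_t^-$ be the total length of the slots strictly between $t$ and the previous marked slot, or of all earlier slots if there is none. Define $\beta_t^+$ symmetrically. We have
$$x_t>\delta,\qquad \beta_t^\pm<\delta,\qquad \beta_t^-+x_t+\beta_t^+<3\delta\le2. \tag{2}$$

**Definition 6 (Short Job).** A job whose window has at least two slots is *short* in either of the following cases.

- *Type I.* The window contains exactly one marked slot. This slot is a doubleton $t$, and it is the first or the last slot of the window. By (2), $p_j=1$. We set $w_{jt}=1$.
- *Type II.* The first and last slots of the window are doubletons $t$ and $t'$, and the window contains no other marked slot. By (2), $p_j\le2$. If $p_j=2$, we set $w_{jt}=w_{jt'}=1$. If $p_j=1$, we set $w_{jt}=y_{jt}/(y_{jt}+y_{jt'})$ and $w_{jt'}=1-w_{jt}$.

If a doubleton $t$ is the first slot of a short job $j$, then $j$ has at most $\beta_t^+$ work in unmarked slots. Hence $y_{jt}\ge1-\beta_t^+$ for type I, and also for type II with $p_j=2$. For type II with $p_j=1$, we get $y_{jt}+y_{jt'}\ge1-\beta_t^+>0$. In all cases,
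$$y_{jt}\ge(1-\beta_t^+)\,w_{jt}. \tag{3}$$
The same holds with $\beta_t^-$ when $t$ is the last slot.

Let $L_t$ be the sum of $w_{jt}$ over the short jobs whose last slot is $t$. Let $R_t$ be the corresponding sum over the short jobs whose first slot is $t$. The *preferred neighbor* of a doubleton $t$ is $t+1$ if $R_t\ge L_t$, and $t-1$ otherwise.

**Algorithm 1 (Rounding Scheme).**

1. Open all marked slots.
2. Process the doubletons $t$ from left to right.
   - If the preferred neighbor of $t$ is closed, open it.
   - Otherwise, if the other neighbor of $t$ is closed, open it.
   - Otherwise, call $t$ *spare*.

   A slot opened for $t$ in this step is called the *extra slot* of $t$.
3. While the open slots have positive deficiency, open the slot given by Lemma 4.
4. Compute a schedule by maximum flow.

From now on, $X$ denotes the set of open slots at the end of Step 2, and "open" and "closed" refer to $X$. The next fact is immediate from Step 2.

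**Fact 7.** *If a doubleton has a closed neighbor, then its other neighbor is both its preferred neighbor and its extra slot.*

The following lemma is proved in Section 4.

**Lemma 8.** *$D(X)$ is at most the number of spare doubletons.*

*Proof of Theorem 1.* The size of $X$ plus the number of spare doubletons equals the number of marks. By Lemmas 4 and 8, the algorithm therefore opens at most
$$\lfloor M/\delta\rfloor=\Big\lfloor \frac{2g}{g+1}\,M\Big\rfloor$$
slots. The running time is discussed at the end of Section 4.

For the lower bound, take the standard instance of $g+1$ unit jobs with window $\{1,2\}$. It needs two slots, while $x_1=x_2=\frac{g+1}{2g}$ and $y_{jt}=\frac12$ is an LP solution of value $\frac{g+1}{g}$. ∎

## 4 Analysis of the Rounding Scheme

Assume $D(X)>0$, and choose an inclusion-minimal set $Q^*$ with $D_X(Q^*)=D(X)$. Join two jobs of $Q^*$ if their windows share an open slot. Different connected components use disjoint sets of open slots, so $D(X)$ is the sum of their deficiencies.

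Fix a component $Q$, and write $n=n_Q$ and $f=f_Q$. An open slot is *covered* if $n(t)\ge1$, and *crowded* if $n(t)>g$. Let $z$ be the number of covered spare doubletons. We will prove that
$$D_X(Q)<z+1. \tag{4}$$
Since $D_X(Q)$ is an integer, summing over the components then gives Lemma 8.

Removing a job $j$ from $Q^*$ strictly decreases the deficiency. This gives the following fact (compare [1, Lemma 6]).

**Fact 9.** *The window of a job $j\in Q$ contains at most $p_j-1$ open slots that are not crowded.*

Let $s_1<\dots<s_m$ be the covered slots. By connectivity, they are consecutive among the open slots, and each pair $s_i,s_{i+1}$ lies in the window of some job of $Q$.

A *gap* is the possibly empty set of closed slots between two consecutive open slots, before the first open slot, or after the last one. There are $m+1$ gaps adjacent to covered slots. The one before $s_1$ and the one after $s_m$ are *outer*, and the others are *inner*. We identify slots and gaps with their segments.

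Let $W$ be the union of the covered slots and these $m+1$ gaps. It is a half-open interval that contains all the work of $Q$. Every window contains an open slot, so a job of $Q$ with work in a gap contains a covered slot adjacent to that gap.

A singleton together with its two gaps can have length more than 1. We deal with this by setting aside some small pieces of $W$.

**Definition 10 (Runs and Pieces).** A *run* is a maximal sequence of covered singletons with consecutive marks. In each run, select the first, third, fifth, … singleton. If a selected singleton has mark $\mu$, its *piece* is the part of $(\mu+\delta-\varepsilon,\ \mu+\delta]$ that lies in $W$ and outside all doubletons. Let $P$ be the union of the pieces.

For $Z\subseteq W$, let $\|Z\|$ be the length of $Z\setminus P$, and let $\hat y(Z)$ be the work of $Q$ in $Z\setminus P$. Writing $|\cdot|$ for ordinary length, we have
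$$\sum_{j\in Q}p_j\le g|P|+\hat y(W). \tag{5}$$

For a covered slot $s$, let $N(s)$ be the union of $s$ and its two adjacent gaps. Call $s$ *heavy* if $\|N(s)\|>1$, and in that case put $u_s=\|N(s)\|-1$.

**Lemma 11.** *A heavy slot $t$ is a doubleton with exactly one closed neighbor. Suppose that its extra slot is $e=t+1$, and let $\Gamma$ be the gap on its left. Then*
$$u_t=x_t+\|\Gamma\|-1\le\|\Gamma\|<\delta,\qquad u_t\le1-\beta_t^+ .$$
*If $e$ is covered, then also $\|N(e)\|+u_t\le1$. The symmetric statements hold when $e=t-1$.*

*Proof.* Let $s$ be a covered singleton with mark $\mu$. Then $N(s)\subseteq(\mu-\delta,\mu+\delta)$, and $N(s)$ is disjoint from all doubletons. Either $s$ or its predecessor in its run is selected. So for one of the intervals $(\mu+\delta-\varepsilon,\mu+\delta]$ and $(\mu-\varepsilon,\mu]$, the part inside $N(s)$ belongs to $P$. Hence $\|N(s)\|\le2\delta-\varepsilon=1$.

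If $s$ is an extra slot, then $N(s)$ contains no mark, so $\|N(s)\|<\delta$. If $s$ is a doubleton with two open neighbors, then $\|N(s)\|=x_s\le1$. Together with Fact 7, this proves the first claim.

The inequalities follow from (2), using $\|\Gamma\|\le\beta_t^-$ and $\|N(e)\|\le\beta_t^+$. ∎

We call the unique nonempty gap adjacent to a heavy slot $t$ *the gap of $t$*. We also define three quantities for $t$.

- Let $h_t$ be the number of jobs of $Q$ whose window contains both $t-1$ and $t+1$.
- If $t$ is crowded, let $\ell_t$ be the sum of $w_{jt}$ over the short jobs of $Q$ whose window meets the gap of $t$ and has $t$ as an endpoint. If $t$ is not crowded, let $\ell_t=0$.
- Let $q_t=\min\{g,h_t+\ell_t\}$.

Since $h_t+\ell_t\le n(t)$, we have $q_t\le f(t)$. The next lemma is where the choice of the preferred neighbor is used.

**Lemma 12.** *If $t$ is heavy with extra slot $e$, then $\hat y(t)+u_tq_t\le x_tf(t)+u_tf(e)$.*

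*Proof.* By symmetry, assume $e=t+1$. Fact 7 gives $L_t\le R_t$.

If $t$ is not crowded, then $q_t=\min\{g,h_t\}\le f(e)$ and $\hat y(t)\le x_tf(t)$, which proves the claim.

Now let $t$ be crowded, so that $f(t)=g$. Write $R_t=R^{\rm in}+R^{\rm out}$, where the two terms come from jobs inside and outside $Q$. By (3) and Lemma 11, the jobs outside $Q$ have at least $u_tR^{\rm out}$ work in slot $t$. Therefore
$$\hat y(t)\le x_tf(t)-u_tR^{\rm out}.$$
The jobs counted in $R^{\rm in}$ contain $e$ but not $t-1$, so $n(e)\ge h_t+R^{\rm in}$. It follows that
$$h_t+\ell_t\le h_t+L_t\le h_t+R_t\le n(e)+R^{\rm out}.$$
Thus $q_t\le f(e)+R^{\rm out}$. Multiplying this by $u_t$ and adding the bound on $\hat y(t)$ proves the lemma. ∎

We next bound the work of $Q$ in each part of $W$. For a covered slot $s$ that is not heavy, we use
$$\hat y(s)\le\|s\|\,f(s). \tag{6}$$
Let $\Gamma$ be a nonempty gap that is not the gap of any heavy slot. If it is inner, with ends $s$ and $s'$, then some job of $Q$ contains both ends, so at most $n(s)+n(s')-1$ jobs of $Q$ meet $\Gamma$. This gives
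$$\hat y(\Gamma)\le\begin{cases}\|\Gamma\|\,\big(f(s)+f(s')-1\big)&\text{if $\Gamma$ is inner with ends } s,s',\\[2pt] \|\Gamma\|\,f(s)&\text{if $\Gamma$ is outer with covered end } s.\end{cases} \tag{7}$$
The remaining parts of $W$ are handled by the following lemma.

**Lemma 13.** *Let $t$ be heavy, with gap $\Gamma$ and extra slot $e$.*

*(a) If $\Gamma$ is inner and its other end $s$ is not heavy, then*
$$\hat y(t)+\hat y(\Gamma)\le f(t)+u_tf(e)+\|\Gamma\|f(s)-(1-x_t).$$

*(b) If $\Gamma$ is outer, then*
$$\hat y(t)+\hat y(\Gamma)\le f(t)+u_tf(e).$$

*(c) If $\Gamma$ is inner and its other end $t'$ is heavy, with extra slot $e'$, then*
$$\hat y(t)+\hat y(t')+\hat y(\Gamma)\le f(t)+u_tf(e)+f(t')+u_{t'}f(e').$$

*Proof.* Recall that $\|\Gamma\|=(1-x_t)+u_t$. Consider a job of $Q$ that meets $\Gamma$ and contains no end of $\Gamma$ other than $t$. If it contains $e$, it is counted in $h_t$. Otherwise it is short of type I. In that case $t$ is crowded by Fact 9, and the job contributes 1 to $\ell_t$. So there are at most $h_t+\ell_t$ such jobs.

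(a) The density of $Q$ in $\Gamma$ is at most $f(s)+q_t$. As in (7), it is also at most $f(s)+f(t)-1$. Hence
$$\hat y(\Gamma)\le(1-x_t)\big(f(s)+f(t)-1\big)+u_t\big(f(s)+q_t\big).$$
Add $\hat y(t)$ and apply Lemma 12.

(b) The density of $Q$ in $\Gamma$ is at most $q_t$. Since $q_t\le f(t)$,
$$\hat y(\Gamma)\le\|\Gamma\|q_t\le(1-x_t)f(t)+u_tq_t .$$
Again add $\hat y(t)$ and apply Lemma 12.

(c) We claim that every job of $Q$ meeting $\Gamma$ contributes at least 1 to $h_t+\ell_t+h_{t'}+\ell_{t'}$. We have seen this for jobs that contain only one of $t,t'$, and it is clear for jobs that contain $e$ or $e'$. Every remaining job is short of type II, with endpoints $t$ and $t'$. If its length is 1, then both endpoints are crowded by Fact 9, and its two weights sum to 1. If its length is 2, then at least one endpoint is crowded, and its weight there is 1.

The claim gives $\hat y(\Gamma)\le\|\Gamma\|q_t+\|\Gamma\|q_{t'}$. Now apply the calculation of (b) to each of $t$ and $t'$. ∎

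Call a covered doubleton *detached* if it has an extra slot that is not covered, and *attached* otherwise. A detached doubleton is either $s_1$ with its extra slot on the left, or $s_m$ with its extra slot on the right.

**Definition 17 (Loss).** The *loss* $\lambda_t$ of a covered doubleton $t$ is defined as follows.

- If $t$ is heavy, attached, and in case (a) of Lemma 13, then $\lambda_t=u_t$.
- If $t$ is the right one of the two heavy slots in case (c), then $\lambda_t=\|\Gamma\|$ when $t$ is attached, and $\lambda_t=1-x_t$ when $t$ is detached.
- In all other cases, $\lambda_t=0$.

Thus $\lambda_t\le\delta$ for an attached doubleton. By (2), $\lambda_t\le\tau$ for a detached one.

**Lemma 14.** $D_X(Q)\le(g-1)|P|+\sum_t\lambda_t+|W|-m$.

*Proof.* Add the bounds (6), (7) and those of Lemma 13, counting each part of $W$ once, and subtract $\sum_i f(s_i)$. The result is an upper bound on $\hat y(W)-\sum_i f(s_i)$ that is affine in $f(s_1),\dots,f(s_m)$. Here $f(e)=0$ for every extra slot $e$ that is not covered.

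The coefficient of $f(s)$ is $0$ if $s$ is heavy. Otherwise it is $\|N(s)\|-1$, plus $u_t$ if $s$ is the extra slot of a heavy slot $t$. By Lemma 11, all these coefficients are nonpositive. Since $f(s_i)\ge1$ for every $i$, we may replace each $f(s_i)$ by 1.

After this substitution, the right sides of (6) and (7) become $\|s\|$ and $\|\Gamma\|$. Using $1+u_t=x_t+\|\Gamma\|$, the right sides in Lemma 13 become the following.

- In case (a), exactly $x_t+\|\Gamma\|+\lambda_t$.
- In case (b), at most $x_t+\|\Gamma\|$.
- In case (c), with $t<t'$, at most $2+u_t+u_{t'}$ if $t'$ is attached, and at most $2+u_t$ if $t'$ is detached. In both situations this bound equals $x_t+x_{t'}+\|\Gamma\|+\lambda_{t'}$.

Therefore
$$\hat y(W)-\sum_if(s_i)\le\|W\|+\sum_t\lambda_t-m .$$
The lemma follows from (5) and $\|W\|=|W|-|P|$. ∎

Let $K$ be the total number of marks in covered singletons and attached doubletons.

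**Lemma 15.** $|W|-m<z+1-(K+1)\tau$.

*Proof.* Let $b$ be the number of detached doubletons. They lie at the ends of $W$, and each has length at most 1. Removing them leaves a half-open interval with $K$ marks. By Fact 5, $|W|<(K+1)\delta+b$.

Every attached doubleton is either spare or has its own covered extra slot, so $m+z\ge K+b$. Hence
$$|W|-m-z<(K+1)\delta-K=1-(K+1)\tau. \qquad ∎$$

**Lemma 16.** $(g-1)|P|+\sum_t\lambda_t\le(K+1)\tau$.

*Proof.* Give a budget of $\tau$ to each of the $K$ marks, and keep one more $\tau$ in reserve. The *cost* of a piece is $g-1$ times its length, which is at most $2\tau$ by (1). We must pay for all pieces and all losses.

A run with an even number of singletons pays for its own pieces. A run with an odd number pays for all its pieces except the last, and has $\tau$ left over.

First suppose that the next marked slot after an odd run is an attached doubleton $t$. We show that the leftover $\tau$ and the budget $2\tau$ of $t$ pay for both the last piece and $\lambda_t$. Let $\mu$ be the last mark of the run. Let $a$ be the distance from the left end of $t$ to its first mark $\mu+\delta$. The last piece avoids $t$, so its length is at most $\varepsilon-\min\{a,\varepsilon\}$, and its cost is at most $2\tau-\min\{a,\varepsilon\}$. It is thus enough to prove that
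$$\lambda_t\le\tau+\min\{a,\varepsilon\}. \tag{8}$$
The marked slot before $t$ is a singleton, so $t$ is not the right slot in case (c). Hence either $\lambda_t=0$, or $t$ is heavy and $\lambda_t=u_t$. In the latter case, let $\Gamma$ be the gap of $t$.

- If $\Gamma$ is on the left of $t$, then $\Gamma\subseteq(\mu,\mu+\delta]$, and its part in $(\mu+\delta-\varepsilon,\mu+\delta]$ belongs to $P$. So $u_t\le\|\Gamma\|\le\delta-\varepsilon=\tau$.
- If $\Gamma$ is on the right of $t$, then $t\cup\Gamma$ contains only two marks, so $x_t+\|\Gamma\|\le a+2\delta$. This gives $u_t\le a+\varepsilon\le a+\tau$. Also $u_t\le\delta=\tau+\varepsilon$.

This proves (8). Every other attached doubleton pays for its own loss, since $\lambda_t\le\delta\le2\tau$.

Two kinds of charges can remain. The first is the last piece of an odd run that is followed by a detached doubleton or by no covered marked slot. This needs at most $\tau$ beyond the leftover of the run. The second is the loss of a detached doubleton that is the right slot in case (c), which is at most $\tau$.

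A detached doubleton in either situation is $s_m$. In the first situation, the covered marked slots end with a singleton, possibly followed by one detached doubleton. In the second, they end with two doubletons. So at most one such charge occurs, and the reserve pays for it. ∎

Lemmas 14, 15 and 16 together give (4). This completes the proof of Lemma 8.

**Running Time Analysis.** Given the LP solution, the marks and the values $\beta_t^\pm$ are found in one scan of the slots. With prefix counts of the marked slots, each job can be classified and its weights computed in $O(1)$ operations. So Steps 1 and 2 take $O(|J|+T)$ operations. Steps 3 and 4 need at most $T$ maximum flow computations and augmenting path searches. The runs, pieces and losses are used only in the analysis.

## 5 The Strengthened Linear Programming Formulation

The strengthened LP of [2] adds to the natural LP the following constraint for each interval $I$ of slots:
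$$\sum_{t\in I}x_t\ \ge\ \Big\lceil\frac1g\sum_{j\in J}\max\{0,\ p_j-|I_j\setminus I|\}\Big\rceil. \tag{9}$$
By Theorem 1, its integrality gap is at most $5/3$ when $3\le g\le5$. We now show that this bound fails for large $g$. The instance builds on the $5/3$ example of [2]. It uses many long jobs instead of one, and adds a slot that has room for all but one of them.

*Proof of Theorem 2.* Let $g=k^2$ and $T=9$. The jobs are:

- $g$ unit jobs with window $\{1,2\}$;
- $g$ unit jobs with window $\{8,9\}$;
- $g-k+1$ unit jobs with window $\{3\}$;
- $k$ *long* jobs of length 4 with window $\{2,\dots,8\}$.

*The LP solution.* Set
$$x_2=x_3=x_5=x_8=1,\qquad x_1=x_4=x_9=\frac1k,\qquad x_6=x_7=0 .$$
A job with window $\{1,2\}$ puts $1/k$ in slot 1 and $1-1/k$ in slot 2. Symmetrically, a job with window $\{8,9\}$ puts $1/k$ in slot 9 and $1-1/k$ in slot 8. The jobs with window $\{3\}$ use slot 3. A long job puts 1 in each of slots 2, 5 and 8, puts $1-1/k$ in slot 3, and puts $1/k$ in slot 4.

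Slots 2, 3 and 8 have load $g$. Slots 1, 5 and 9 have load $k$, and slot 4 has load 1. So this is a solution of the natural LP, with value $4+3/k$.

To check (9), fix an interval $I$. A unit job contributes to the sum only if its window is contained in $I$. The unit jobs therefore contribute at most $g\,|I\cap\{2,3,8\}|$ in total. A long job contributes $\max\{0,|I\cap\{2,\dots,8\}|-3\}$, which is zero unless $5\in I$. If $5\in I$, the long jobs together contribute at most $4k\le g$. Hence the right side of (9) is at most $|I\cap\{2,3,5,8\}|$, which is at most $\sum_{t\in I}x_t$.

*The integral optimum.* Consider a schedule with $N$ open slots. At least one slot of $\{1,2\}$ is open. If exactly one is open, the unit jobs fill it. If both are open, the long jobs receive at most $k$ units there, since slot 1 is outside their window. The same holds for $\{8,9\}$. Slot 3 must be open, and it gives the long jobs at most $k-1$ units. Every other open slot gives them at most $k$ units.

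The long jobs thus receive at most $k(N-2)-1$ units. They need $4k$, so $N\ge7$. Seven slots suffice: open $1,2,3,4,5,8,9$, run the unit jobs in slots 1, 3 and 9, and run the long jobs in slots 2, 4, 5 and 8.

The integrality gap is therefore at least $7/(4+3/k)$. This exceeds $5/3$ for $k\ge16$ and tends to $7/4$. ∎

## References

[1] Nairen Cao, Jeremy T. Fineman, Shi Li, Julián Mestre, Katina Russell, and Seeun William Umboh. Nested active-time scheduling. arXiv:2207.12507, 2022.

[2] Gruia Călinescu and Kai Wang. A new LP rounding algorithm for the active time problem. *Journal of Scheduling*, 2021. Preprint (December 2020) titled "New approach of LP Rounding Algorithm for the Active Time Problem".

[3] Jessica Chang, Harold N. Gabow, and Samir Khuller. A model for minimizing active processor time. *Algorithmica*, 70(3):368–405, 2014.

[4] Jessica Chang, Samir Khuller, and Koyel Mukherjee. LP rounding and combinatorial algorithms for minimizing active and busy time. *Journal of Scheduling*, 20(6):657–680, 2017.

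[5] Lester R. Ford and Delbert R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics*, 8:399–404, 1956.

[6] Saurabh Kumar and Samir Khuller. Brief announcement: A greedy 2 approximation for the active time problem. In *Proceedings of SPAA*, pages 347–349, 2018.

[7] Sagnik Saha and Manish Purohit. NP-completeness of the active time scheduling problem. arXiv:2112.03255, 2021.
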